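\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Gph}{Gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Necessary and Sufficient Conditions for\\ Process-Based Lagrange Multipliers}}
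\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
García-Castaño and Melguizo-Padial proved that a nonconvex set-valued program has a closed convex process as a Lagrange multiplier under three hypotheses: a Lipschitzian value map, a bounded base for the ordering cone, and a nondegenerate optimal value. We replace these hypotheses by a condition that is necessary and sufficient for their class of multipliers to be nonempty, in arbitrary normed spaces. In Banach spaces, for a closed pointed ordering cone, it says that the closed cone generated by the shifted epigraph of the value map omits a vertical vector.

For Lipschitzian value maps, the last two hypotheses are replaced by the requirement that one explicit cone is not dense, and we obtain the best possible bound for the norm of a multiplier.

We then classify the closed pointed cones of a Banach space according to the hypotheses that can be omitted. For a class containing the positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, multipliers exist under none of the three hypotheses whenever the objective has $\sigma$-compact range. For compact programs with inequality constraints and any closed pointed cone, they exist at a dense set of minimal points for almost every right-hand side. An application to vector equilibrium problems is included.
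\end{abstract}

\section{Introduction}

A Lagrange multiplier separates the values of the perturbed problems from the points that would improve on the optimum. Without convexity a hyperplane may be unable to do this, while a convex cone still can. García-Castaño and Melguizo-Padial \cite{GM} therefore use closed convex processes as multipliers for the programs
\[
\text{Minimize } F(x)\quad\text{subject to } x\in\Omega,\ z\in G(x), \tag{$P(z)$}
\]
where $F$ takes values in a normed space $Y$ ordered by a convex cone $C$.

Let $V=F\circ G^{-1}$, and let $y_0$ be a nondominated point of $(P(0))$. Their main existence result \cite[Theorem~4.9]{GM} states that a certain family $\Gamma_{y_0}$ of multipliers is nonempty if:
\begin{itemize}
\item[(H1)] for some $L\ge0$, $V(z)\subset V(0)+L\|z\|B_Y$ for all $z$;
\item[(H2)] $C$ has a bounded base;
\item[(H3)] $V(0)\cap(y_0-C_\delta)\subset\{y_0\}$ for some conic neighborhood $C_\delta$ of $C$, $0<\delta<1$.
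\end{itemize}
These conditions are restrictive. Hypothesis (H2) excludes the positive cones of $\ell^2$, $L^2[0,1]$ and $C[0,1]$, and (H3) excludes improperly efficient points even in the plane. This paper determines when $\Gamma_{y_0}$ is nonempty and when each hypothesis can be dropped.

\subsection{Motivation and main contributions}

To simplify this summary, let $C$ be closed and pointed. Our first result, Theorem~\ref{thm:main}, characterizes the nonemptiness of $\Gamma_{y_0}$ in all normed spaces. In Banach spaces it reads
\[
\Gamma_{y_0}\ne\varnothing\iff \{0\}\times Y\not\subset
\cl\bigl(\cone(\Gph V-(0,y_0))+\{0\}\times C\bigr).
\]
It comes with an exact formula for the size of the balls that graphs of multipliers can contain.

Second, under a weakened form of (H1), we replace (H2) and (H3) by the single condition that $\cone(V(0)-y_0)+C$ is not dense in $Y$ (Theorem~\ref{thm:lip}). This condition is necessary when $Y$ is complete. In particular, (H2) can be deleted from the theorem of \cite{GM}. Hypotheses (H1) and (H3) alone give $\inf_{\Delta\in\Gamma_{y_0}}\|\Delta\|\le L/\delta$, and this constant is optimal.

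Third, we consider all Lagrange multipliers, inside $\Gamma_{y_0}$ or not. Let (K) denote the condition that $F(\Omega)$ lies in a $\sigma$-compact set. Theorem~\ref{thm:tri} decides, for every closed pointed cone in a Banach space, which of the following assumptions guarantee a multiplier at every nondominated point. Here CEL stands for compactly epi-Lipschitzian.
\begin{center}
\begin{tabular}{l|ccc}
ordering cone & (H1) alone & (K) alone & (H1) and (K)\\ \hline
solid & yes & no & yes\\
not CEL & no & yes & yes\\
CEL, not solid & no & no & no
\end{tabular}
\end{center}
Finally, Theorem~\ref{thm:ae} treats compact programs with inequality constraints. For almost every right-hand side, it gives $\Gamma_{y_0}\neq\varnothing$ on a dense set of minimal points without any of (H1)--(H3).

\subsection{Structure of the paper}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:lip} specializes it to Lipschitz-type value maps. Section~\ref{sec:cpt} contains the results based on compactness. Section~\ref{sec:eq} treats equilibrium problems.

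\subsection{Relation to prior work}

The closest result is the theorem of \cite{GM} quoted above. For $Y=\R$, necessary and sufficient conditions are known, and we claim nothing new in that case. Burke \cite{Burke} proved that exact penalization is equivalent to calmness; see \cite{GM2} for a recent global version. Peng, Kasimbeyli, Flores-Bazán and Yao \cite{PKFY} characterize strong duality for the sharp augmented Lagrangian by the absence of the downward direction from the closed conic hull of the translated image. The geometric part of Theorem~\ref{thm:main} extends that criterion to vector objectives, where no direction is distinguished and the ordering cone may have neither a base nor interior points.

For vector objectives, Huang, Teo and Yang \cite{HTY} relate calmness to the exactness of a given vector penalty. Ye \cite{Ye} proves exact penalization for objectives that are Lipschitz with respect to the order; see also \cite{CM}. For solid cones, the fact that (H1) suffices is essentially this penalty principle.

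Several of our tools are borrowed. The cone $Q$ of Section~\ref{sec:lip} is the one in Benson's definition of proper efficiency \cite{Benson}. That definition requires $Q\cap(-C)=\{0\}$, whereas we need only $Q\ne Y$. Our construction is a variant of cone dilation \cite{BZ} in which a single ray is thickened; cones over balls are used for separation in \cite{PKFY,GM3}. The necessity proof uses the functional of Gerth and Weidner \cite{GW}. Lemma~\ref{lem:cel} belongs to the theory of Borwein, Lucet and Mordukhovich \cite{BLM}. Theorem~\ref{thm:ae} combines Clarke's idea of deriving generic calmness from monotonicity \cite{Clarke} with a density argument of Arrow--Barankin--Blackwell type \cite{ABB}.

\section{Preliminaries and Notation}\label{sec:pre}

Throughout, $Y$ and $Z$ are nonzero real normed spaces, and $Z\times Y$ has the norm $\|z\|+\|y\|$. The closed unit ball and the unit sphere of $Y$ are $B_Y$ and $S_Y$. We write $d(y,S)$ for the distance to a set $S$, $S^c$ for its complement, $\core S$ for its algebraic interior, and $\cone S=\{0\}\cup\{ts:t>0,\ s\in S\}$. A set is \emph{solid} if it has interior points. We use two standard consequences of Baire's theorem: in a Banach space, the core of a closed convex set equals its interior, and a finite lower semicontinuous (lsc) sublinear function is continuous.

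The ordering cone $C\subset Y$, denoted $Y_+$ in \cite{GM}, is convex. We assume that it is not a linear subspace, since otherwise every point is nondominated. A point $y_0$ is \emph{nondominated} by $S$ if $S\cap(y_0-C)\subset y_0+C$. It is a \emph{minimal point} of $S$ if also $y_0\in S$. For $0<\delta<1$, put
\[
C_\delta=\cone\{y:d(y,C\cap S_Y)\le\delta\}.
\]
A function $\varphi$ is \emph{$C$-monotone} if $\varphi(y)\le\varphi(y+c)$ for all $y\in Y$ and $c\in C$. For sublinear $\varphi$, this is equivalent to $\varphi\le0$ on $-C$.

The set $P(Z,Y)$ consists of the maps $\Delta:Z\rightrightarrows Y$ with nonempty values whose graph is a closed convex cone. They satisfy $\Delta(z)+\Delta(z')\subset\Delta(z+z')$. We put $\|\Delta\|=\sup_{z\in S_Z}d(0,\Delta(z))$. This number is finite when $Y$ and $Z$ are complete \cite[Theorem~2.2.6]{AF}. A process is \emph{pointed} if its graph contains no line.

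\section{The Optimization Problem and the General Existence Theorem}\label{sec:main}

This section recalls the multipliers of \cite{GM} and characterizes their existence.

Let $\Omega$ be a set, and let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$. The value map
\[
V(z)=\bigcup\{F(x):x\in\Omega,\ z\in G(x)\}
\]
is defined on all of $Z$ and may have empty values; Remark~\ref{rem:U} discusses restriction to a neighborhood. Every map $V:Z\rightrightarrows Y$ arises from single-valued data, by taking $\Omega=\Gph V$ and the two coordinate projections. Nondominated and minimal points of $(P(z))$ are those of $V(z)$. Given $y_0\in Y$, put
\[
A=\Gph V-(0,y_0),\qquad E=\cl\bigl(\cone A+\{0\}\times C\bigr).
\]

\begin{definition}[\cite{GM}]
A process $\Delta\in P(Z,Y)$ is a \emph{Lagrange multiplier} at $y_0$ if $y_0$ is a nondominated point of
\[
\text{Minimize } F(x)+\Delta(G(x))\quad\text{subject to }x\in\Omega, \tag{$P[\Delta]$}
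\]
that is, if $(y+\Delta(z))\cap(-C)\subset C$ for all $(z,y)\in A$. The family $\Gamma_{y_0}$ consists of those $\Delta\in P(Z,Y)$ for which:
\begin{itemize}
\item[(a)] $\core\Gph\Delta\ne\varnothing$;
\item[(b)] $C\subset\Delta(0)$ and $(-C)\cap\Delta(0)\subset C$;
\item[(c)] $\Gph(-\Delta)\cap A\subset\{(0,0)\}$.
\end{itemize}
\end{definition}

Members of $\Gamma_{y_0}$ are multipliers by \cite[Theorem~3.5]{GM}. We shall need the fact that (a) plays no role in this.

\begin{lemma}\label{lem:mult}
If $\Delta\in P(Z,Y)$ satisfies \textup{(b)} and \textup{(c)}, it is a Lagrange multiplier at $y_0$. If moreover $y_0\in F(x_0)$ and $0\in G(x_0)$, then $y_0$ is a minimal point of $(P[\Delta])$, attained at $x_0$, and $\Delta(G(x_0))\cap(-C)\subset C$.
\end{lemma}

\begin{proof}
Let $(z,y)\in A$, $w\in\Delta(z)$ and $y+w=-c$ with $c\in C$. Then $-y=w+c\in\Delta(z)$, so $(z,y)=(0,0)$ by (c). Hence $-c=w\in(-C)\cap\Delta(0)\subset C$. The remaining claims follow because $0\in\Delta(0)$ and $G(x_0)\times\{0\}\subset A$.
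\end{proof}

To include cones that are not closed or not pointed, we use the condition
\[
(-C)\cap\cl C\subset C\qquad\text{and}\qquad V(0)\cap(y_0-\cl C)\subset\{y_0\}. \tag{N}
\]
For a closed pointed cone, (N) says exactly that $y_0$ is a nondominated point of $(P(0))$.

\begin{theorem}\label{thm:main}
Consider the following statements.
\begin{itemize}
\item[(i)] $\Gamma_{y_0}\neq\varnothing$.
\item[(ii)] \textup{(N)} holds, and there are lsc sublinear functions $\varphi:Y\to\R$ and $p:Z\to\R$ such that $\varphi$ is $C$-monotone, $\varphi$ takes a negative value, and
\begin{equation}\label{eq:scal}
\varphi(y)+p(z)\ge0\qquad\text{for all }(z,y)\in A.
\end{equation}
\item[(iii)] Some $\Delta\in\Gamma_{y_0}$ has a solid graph.
\item[(iv)] \textup{(N)} holds and $\{0\}\times Y\not\subset E$.
\end{itemize}
Then \textup{(i)}$\iff$\textup{(ii)} and \textup{(iii)}$\iff$\textup{(iv)}. If $Y$ and $Z$ are complete, all four statements are equivalent. Furthermore, under \textup{(N)} and with the convention $\sup\varnothing=0$,
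\begin{equation}\label{eq:dual}
\sup_{\Delta\in\Gamma_{y_0}}d\bigl((0,e),(\Gph\Delta)^c\bigr)=d\bigl((0,-e),E\bigr)
\qquad\text{for every }e\in Y.
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first turns the inequality \eqref{eq:scal} into a process.

\begin{lemma}\label{lem:proc}
Assume statement \textup{(ii)}. Choose $e\in Y$ and $\eps>0$ with $\varphi(-e)+\eps\|e\|<0$, and define
\[
\psi(z,y)=\varphi(-y)+p(z)+\eps\bigl(\|z\|+d(y,C)\bigr),\qquad
\Delta_\eps(z)=\{y:\psi(z,y)\le0\}.
\]
Then $\Delta_\eps\in\Gamma_{y_0}$. Its graph is solid if $\varphi$ and $p$ are continuous, and pointed if $\cl C$ is pointed.
\end{lemma}

\begin{proof}
The function $\psi$ is finite, lsc and sublinear, so $\Gph\Delta_\eps$ is a closed convex cone. We have $\psi(0,e)<0$ and $\psi((0,e)+tw)\le\psi(0,e)+t\psi(w)$ for $t\ge0$ and $w\in Z\times Y$. Thus $(0,e)$ is a core point of the graph, and an interior point if $\psi$ is continuous. This gives (a) and shows that all values of $\Delta_\eps$ are nonempty.

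Monotonicity gives $C\subset\Delta_\eps(0)$. By the definition of $\psi$,
\begin{equation}\label{eq:key}
y\in\Delta_\eps(z)\ \text{ and }\ \varphi(-y)+p(z)\ge0
\quad\Longrightarrow\quad z=0\ \text{ and }\ y\in\cl C.
\end{equation}
If $y\in(-C)\cap\Delta_\eps(0)$, then $\varphi(-y)\ge0$, so \eqref{eq:key} and (N) give $y\in C$. This proves (b). If $(z,y)\in A$ and $-y\in\Delta_\eps(z)$, then \eqref{eq:scal} and \eqref{eq:key} give $z=0$ and $-y\in\cl C$. Hence $y=0$ by (N), which proves (c).

Finally, suppose that $\psi(z,y)\le0$ and $\psi(-z,-y)\le0$. Adding these inequalities and using sublinearity, we get $2\|z\|+d(y,C)+d(-y,C)\le0$. So $z=0$ and $\pm y\in\cl C$.
\end{proof}

The second lemma constructs $\varphi$ from one vector. It takes the place of the base of $C$ used in \cite{GM}.

\begin{lemma}\label{lem:phi}
For $e\in Y$ and $0<r\le d(-e,C)$, the function
\[
\varphi_{e,r}(y)=\inf\{\|y+c+te\|-rt: c\in C,\ t\ge0\}
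\]
is sublinear, $1$-Lipschitz and $C$-monotone, and $\varphi_{e,r}(-e)\le-r$. Moreover, suppose that $L\ge0$ and $r>0$ satisfy
\begin{equation}\label{eq:gap}
L\|z\|+\|y+e\|\ge r\qquad\text{for all }(z,y)\in E.
\end{equation}
Then $r\le d(-e,C)$, and \eqref{eq:scal} holds with $\varphi=\varphi_{e,r}$ and $p=L\|\cdot\|$.
\end{lemma}

\begin{proof}
Since $\|c+te\|\ge rt$, we have $-\|y\|\le\varphi_{e,r}(y)\le\|y\|$. The expression under the infimum is sublinear in $(y,c,t)$, and $(c,t)$ ranges over a convex cone. Hence $\varphi_{e,r}$ is sublinear, and therefore $1$-Lipschitz. Taking $t=0$ and $c=-y$ shows that $\varphi_{e,r}(y)\le0$ for $y\in-C$. Taking $(c,t)=(0,1)$ shows that $\varphi_{e,r}(-e)\le-r$.

Now assume \eqref{eq:gap}. The inclusion $\{0\}\times C\subset E$ gives $r\le d(-e,C)$. For $(z,y)\in A$, $c\in C$ and $t>0$, apply \eqref{eq:gap} to $t^{-1}(z,y+c)\in E$ to obtain
\[
L\|z\|+\|y+c+te\|-rt\ge0.
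\]
This also holds for $t=0$, and taking the infimum gives \eqref{eq:scal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:proc} shows that (ii) implies (i).

\emph{Proof that \textup{(i)} implies \textup{(ii)}.} Let $\Delta\in\Gamma_{y_0}$ and $K=\Delta(0)$. Since $\cl C\subset K$, conditions (b) and (c) imply (N). Also $K\neq Y$, because otherwise (b) would make $C$ a subspace.

Take $(z_1,y_1)\in\core\Gph\Delta$ and $y_2\in\Delta(-z_1)$, and put $e=y_1+y_2$. Then $(0,e)\in\core\Gph\Delta$, and so $e\in\core K$. It follows that $-e\notin K$, since otherwise $0\in\core K$ and $K=Y$. Define
\[
\varphi(y)=\inf\{t\in\R:te-y\in K\},\qquad p(z)=\inf\{t\ge0:te\in\Delta(z)\}.
\]
Both sets of numbers $t$ are nonempty, because $(0,e)$ is a core point. They are closed, and they are stable under increasing $t$ because $e\in K$. The first is bounded below, because $K$ is closed and $-e\notin K$. Thus $\varphi$ and $p$ are finite, the infima are attained, and the sublevel sets are closed. Both functions are sublinear because $K$ and $\Gph\Delta$ are convex cones. Also $\varphi\le0$ on $-C$ and $\varphi(-e)\le-1$.

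Suppose that $\varphi(y)+p(z)<0$. Then $(z,y)\ne(0,0)$, $-p(z)e-y\in\Delta(0)$ and $p(z)e\in\Delta(z)$. Adding gives $-y\in\Delta(z)$, so $(z,y)\notin A$ by (c). This proves \eqref{eq:scal}.

\emph{Proof of \eqref{eq:dual}.} Let $\Delta\in\Gamma_{y_0}$. The convex cone $H=\Gph(-\Delta)$ contains $\{0\}\times(-C)$ and is not the whole space. Suppose that $\inte H$ meets $E$. Then it contains a point $a+(0,c)$ with $a\in\cone A$ and $c\in C$, and hence it contains $a$. In particular $a\neq0$, and a positive multiple of $a$ lies in $A\cap H$. This contradicts (c). Therefore $E\cap\inte H=\varnothing$, and
\[
d\bigl((0,e),(\Gph\Delta)^c\bigr)=d\bigl((0,-e),H^c\bigr)\le d\bigl((0,-e),E\bigr).
\]
For the reverse inequality, we may assume that $r=d((0,-e),E)>0$. Then \eqref{eq:gap} holds with $L=1$. For small $\eps$, the two lemmas give $\Delta_\eps\in\Gamma_{y_0}$, and
\[
\psi(z,y)\le-r+\eps\|e\|+(1+\eps)(\|z\|+\|y-e\|).
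\]
So $\Gph\Delta_\eps$ contains the ball with center $(0,e)$ and radius $(r-\eps\|e\|)/(1+\eps)$. Letting $\eps\downarrow0$ proves \eqref{eq:dual}.

\emph{The remaining implications.} Formula \eqref{eq:dual} shows that (iv) implies (iii). If (iii) holds, then so does (N). Choosing $(z_1,y_1)$ above in the interior of the graph gives an interior point $(0,e)$, and \eqref{eq:dual} yields $(0,-e)\notin E$. Finally, (i) and (iii) coincide in Banach spaces.
\end{proof}

\begin{remark}
For $Y=\R$ and $C=\R_+$, the geometric condition in (iv) becomes $(0,-1)\notin E$, as in \cite{PKFY}.
\end{remark}

\section{Verification under Lipschitz-Type Conditions and Sharp Bounds}\label{sec:lip}

We next show that, under a Lipschitz-type condition, existence can be decided from the unperturbed problem. Put
\[
Q=\cl\bigl(\cone(V(0)-y_0)+C\bigr),\qquad \rho=\sup_{e\in S_Y}d(-e,Q).
\]
Thus $\rho>0$ if and only if $Q\ne Y$. In place of (H1) we assume that
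\begin{equation}\label{eq:L}
d(y,Q)\le L\|z\|\qquad\text{for all }(z,y)\in A.
\end{equation}
Hypothesis (H1) implies \eqref{eq:L} with the same constant, because $V(0)-y_0\subset Q$.

\begin{theorem}\label{thm:lip}
Assume \textup{(N)}.
\begin{itemize}
\item[(i)] If \eqref{eq:L} holds and $Q\ne Y$, then $\Gamma_{y_0}\neq\varnothing$ and $\inf_{\Delta\in\Gamma_{y_0}}\|\Delta\|\le L/\rho$. More precisely, let $e\in S_Y\setminus(-Q)$ and $\mu>L/d(-e,Q)$. Then there is $\Delta\in\Gamma_{y_0}$ with solid graph such that
\begin{equation}\label{eq:ray}
te\in\Delta(z)\qquad\text{whenever }t\ge\mu\|z\|.
\end{equation}
This process is pointed if $\cl C$ is pointed.
\item[(ii)] If $Y$ is complete and $\Gamma_{y_0}\ne\varnothing$, then $Q\ne Y$.
\item[(iii)] Suppose that $V(0)\ne\varnothing$, $L>0$ and $V(z)=V(0)+L\|z\|B_Y$ for all $z$. If $Q=Y$, there is no Lagrange multiplier at $y_0$. Otherwise every Lagrange multiplier at $y_0$, in $\Gamma_{y_0}$ or not, has norm at least $L/\rho$.
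\end{itemize}
\end{theorem}

By (iii), both the condition $Q\ne Y$ and the bound $L/\rho$ are optimal for each given $C$, $y_0$ and nonempty $V(0)$.

\begin{proof}
(i) The function $(z,y)\mapsto d(y,Q)-L\|z\|$ is continuous and positively homogeneous. It does not increase when an element of $C$ is added to $y$, since $Q+C\subset Q$. So \eqref{eq:L} extends from $A$ to $E$. With $r=d(-e,Q)$, we obtain
\[
\|y+e\|\ge r-d(y,Q)\ge r-L\|z\|\qquad\text{for }(z,y)\in E,
\]
which is \eqref{eq:gap}. Choose $0<\eps<r$ with $\mu(r-\eps)\ge L+\eps$, and take $\Delta=\Delta_\eps$ from Lemmas~\ref{lem:proc} and~\ref{lem:phi}. For $t\ge\mu\|z\|$,
\[
\psi(z,te)\le-(r-\eps)t+(L+\eps)\|z\|\le0.
\]
This proves \eqref{eq:ray}, and hence $\|\Delta\|\le\mu$.

(ii) The function $\varphi$ of Theorem~\ref{thm:main}(ii) is now continuous. It is $C$-monotone and nonnegative on $V(0)-y_0$, so it is nonnegative on $Q$. Since it takes a negative value, $Q\ne Y$.

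(iii) Let $\Delta$ be a multiplier, $z\in S_Z$ and $w\in\Delta(z)$. Suppose that $d(-w,Q)<L$. Then there are $\lambda\ge0$, $s\in V(0)$ and $c\in C$ such that
\[
b=w+\lambda(s-y_0)+c\quad\text{satisfies}\quad\|b\|<L.
\]
Increase $\lambda$ slightly and add to $c$ a small element of $C\setminus(-C)$. In this way we may assume that $\lambda>0$ and $c\notin-C$. For $t=1/\lambda$, we have $s-tb\in V(tz)$ and $tw\in\Delta(tz)$, while
\[
(s-tb-y_0)+tw=-tc\in(-C)\setminus C.
\]
This contradicts the multiplier property. Hence $L\le d(-w,Q)\le\rho\|w\|$, which proves both claims.
\end{proof}

We can now remove (H2) from \cite[Theorem~4.9]{GM}. The only assumption left on the cone is the first half of (N), which is necessary by Theorem~\ref{thm:main}. It holds for every closed cone. It also holds for every cone with a base, since such a cone has a continuous linear functional that is positive on $C\setminus\{0\}$.

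\begin{corollary}\label{cor:source}
Assume \textup{(H1)}, \textup{(H3)} and $(-C)\cap\cl C\subset C$. For every $\mu>L/\delta$, there are $e\in C\cap S_Y$ and $\Delta\in\Gamma_{y_0}$ satisfying \eqref{eq:ray}. In particular $\|\Delta\|\le\mu$, and the conclusions of Lemma~\ref{lem:mult} hold. The constant $L/\delta$ cannot be lowered.
\end{corollary}

\begin{proof}
Since $\cl C\subset C_\delta$, condition (N) holds. For $k\in C\setminus\{0\}$, the ball $-k+\delta\|k\|B_Y$ lies in $(-C_\delta)\setminus\{0\}$. By (H3) it misses $\cone(V(0)-y_0)$. Applying this to $k=e+c$ with $c\in C$ gives
\[
d(-e,Q)\ge\delta\,d(-e,C)\qquad\text{for all }e\in C.
\]
Take $e_0\in C\setminus(-C)$. The assumption on $C$ gives $m=d(-e_0,C)>0$. Choose $e_n\in e_0+C$ with $\|e_n\|\to m$. Since $e_n+C\subset e_0+C$, we have $d(-e_n,C)\ge m$. For large $n$, the vector $e=e_n/\|e_n\|$ therefore satisfies $\mu\,d(-e,Q)>L$, and Theorem~\ref{thm:lip}(i) applies.

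For optimality, let $C$ be a ray in the Euclidean plane, $y_0=0$ and $V(0)=\{0\}\cup(-C_\delta)^c$. Then $Q$ is the complement of an open sector of half-angle $\arcsin\delta$. Thus $\rho=\delta$, and Theorem~\ref{thm:lip}(iii) applies.
\end{proof}

In the next example all three hypotheses of \cite{GM} fail.

\begin{example}
Let $Y=\Omega=\R\times\ell^2$ with the Hilbert norm, $C=\R_+\times\ell^2_+$, $Z=\R$ and $y_0=0$. Fix a unit vector $u_0\in\ell^2_+$, and consider the single-valued maps
\[
F(s,u)=\bigl(\|u\|^2-|s|,\ u-|s|^{1/3}u_0\bigr),\qquad G(s,u)=s.
\]
The cone $C$ has no bounded base and no interior points. Hypothesis (H3) fails because $t^{-1}F(0,-tu_0)\to(0,-u_0)$ as $t\downarrow0$. If $\|F(s,0)-F(0,u)\|\le L|s|$, then
\[
|s|^{1/3}-L|s|\le\|u\|\le(L|s|)^{1/2},
\]
which is impossible for small $s\neq0$. So (H1) fails even locally. However, (N) holds, $Q=\R_+\times\ell^2$, and \eqref{eq:L} holds with $L=1$. Theorem~\ref{thm:lip}(i) applies with $e=(1,0)$ and any $\mu>1$.
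\end{example}

\begin{remark}\label{rem:U}
In \cite{GM}, the map $V$ is restricted to a neighborhood $U$ of $0$. Replacing $G(x)$ by $G(x)\cap U$ in our results gives exactly the family $\Gamma_{y_0}$ considered there. To draw conclusions about $(P[\Delta])$ for the original $G$, some control outside $U$ is needed. For instance, $F(x)=-x^2$ and $G(x)=x$ on $\R$ admit no multiplier at $0$, although $V$ is Lipschitz near $0$. One sufficient condition is $F(\Omega)\subset y_0+RB_Y+C$ for some $R>0$. In that case, if (H1) holds for $\|z\|<\eta$, then \eqref{eq:L} holds globally with constant $\max\{L,R/\eta\}$.
\end{remark}

\section{Multipliers under Compactness Conditions}\label{sec:cpt}

This section studies when the Lipschitz and nondegeneracy conditions can be omitted. Here $Y$ is a Banach space and $C$ is closed and pointed. We use the condition
\[
F(\Omega)\text{ is contained in a countable union of compact sets.} \tag{K}
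\]
It holds, for example, if $F$ is a continuous function on a closed or open subset of $\R^n$. It places no restriction on $G$.

We call $C$ \emph{compactly epi-Lipschitzian} (CEL) if $C-C$ is a closed subspace of finite codimension in which $C$ has interior points. This agrees with the usual meaning of the term by \cite{BLM}. Solid cones are CEL, as are all convex cones in finite dimensions. The positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are not CEL, because they span the space and are not solid.

\begin{theorem}\label{thm:tri}
\leavevmode
\begin{itemize}
\item[(i)] Let $C$ be solid. Then \textup{(H1)} implies $\Gamma_{y_0}\ne\varnothing$ at every nondominated point $y_0$ of $(P(0))$. Some program satisfying \textup{(K)} has a minimal point with no Lagrange multiplier.
\item[(ii)] Suppose that $C$ is not CEL. Assume \textup{(K)}, and let $y_0$ be any nondominated point of $(P(0))$. Then, for all $e$ outside a meagre subset of $Y$ and all $\mu>0$,
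\[
\Delta(z)=\{te+c:\ t\ge\mu\|z\|,\ c\in C\}
\]
is a Lagrange multiplier at $y_0$ satisfying \textup{(b)} and \textup{(c)}. If $C-C=Y$, one can take $e\in C$. Some program satisfying \textup{(H1)} has a minimal point with no Lagrange multiplier.
\item[(iii)] Let $C$ be CEL and not solid. Then some program satisfying both \textup{(H1)} and \textup{(K)} has a minimal point with no Lagrange multiplier.
\end{itemize}
\end{theorem}

We need the following known fact (cf.\ \cite{BLM}), whose short proof we include.

\begin{lemma}\label{lem:cel}
If $K+C$ is solid for some compact set $K\subset Y$, then $C$ is CEL.
\end{lemma}

\begin{proof}
After translating and scaling $K$, assume that $B_Y\subset K+C$. Choose a finite set $S$ with $K\subset S+\frac12B_Y$. The set $D=\co S+C$ is closed and convex, and $B_Y\subset D+\frac12B_Y$. Hence $\sup_Df\ge\frac12\|f\|$ for every $f\in Y^*$, and separation gives $\frac12B_Y\subset D$. In particular, $M=C-C$ has finite codimension.

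Let $\pi$ be a linear projection with kernel $M$. For $s\in S$, write $s-\pi s=a_s-b_s$ with $a_s,b_s\in C$, and put $c_0=\sum_{s\in S}b_s$. Then
\[
c_0+\tfrac12B_Y\subset\co(\pi S)+C.
\]
Applying $\pi$ shows that $\pi$ is bounded, so $M$ is closed. It also shows that, for $y\in M\cap\frac12B_Y$, the component of $c_0+y$ in $\co(\pi S)$ is zero. Thus $c_0+y\in C$ for all such $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
In all counterexamples, $Z=\R$, $y_0=0$, and unspecified values of $V$ are empty.

(i) Nondominance implies that $\cone(V(0)-y_0)+C$ misses the open set $-\inte C$. So $Q\ne Y$, and Theorem~\ref{thm:lip}(i) applies.

For the counterexample, fix $c_0\in\inte C$ and let $V(z)=\{-\sqrt{|z|}\,c_0\}$ for $|z|\le1$. If $\Delta\in P(\R,Y)$ and $w\in\Delta(1)$, then $V(t)+\Delta(t)$ contains $-\sqrt t\,c_0+tw$. This point lies in $-\inte C$ for small $t>0$.

(ii) The linear span $W$ of $F(\Omega)\cup\{y_0\}$ is contained in a countable union of compact sets $K_n$. Each $K_n+C$ is closed, and it has empty interior by Lemma~\ref{lem:cel}. So $W+C$ is meagre. Take any $e\notin-(W+C)$; such vectors exist by Baire's theorem. Then
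\begin{equation}\label{eq:baire}
w+te+c=0,\quad w\in W,\ t\ge0,\ c\in C\quad\Longrightarrow\quad t=0.
\end{equation}

The map $\Delta$ has nonempty values, and its graph is a convex cone. We have $\|te+c\|\ge t\,d(-e,C)$ and $d(-e,C)>0$. Thus the coefficients $t$ are bounded along any convergent sequence in the graph, and passing to a subsequence shows that the graph is closed.

Condition (b) follows from \eqref{eq:baire} with $w=0$. To prove (c), let $(z,y)\in A$ and $-y=te+c$ with $t\ge\mu\|z\|$ and $c\in C$. Since $y\in W$, \eqref{eq:baire} gives $t=0$. Hence $z=0$ and $y\in-C$, so $y=0$ by nondominance. By Lemma~\ref{lem:mult}, $\Delta$ is a multiplier. If $e=e_1-e_2$ with $e_1,e_2\in C$, then also $e_1\notin-(W+C)$, so $e_1$ may replace $e$.

For the counterexample, let
\[
V(0)=\{y:d(-y,C)\ge\|y\|^2\},\qquad V(z)=V(0)+|z|B_Y\quad(z\in\R).
\]
Then $0$ is minimal, and $\cone V(0)$ contains the dense set $(-C)^c$. By Theorem~\ref{thm:lip}(iii), there is no multiplier.

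(iii) Write $Y=M\oplus N$, where $M=C-C$ and $0<\dim N<\infty$. Let $c_0$ be an interior point of $C$ relative to $M$, and put
\[
V(0)=\{n-\|n\|^{1/2}c_0:n\in B_N\},\qquad V(z)=V(0)+|z|B_N\quad(|z|\le1).
\]
Conditions (H1) and (K) hold. The point $0$ is minimal because $V(0)\cap M=\{0\}$.

Let $\Delta\in P(\R,Y)$, and write some $w\in\Delta(1)$ as $w_M+w_N$. Choose $u\in B_N$ with $w_N+u\ne0$, and put $n=-t(w_N+u)$. For small $t>0$, the set $V(t)+\Delta(t)$ contains
\[
n-\|n\|^{1/2}c_0+tu+tw=tw_M-\sqrt t\,\|w_N+u\|^{1/2}c_0\in(-C)\setminus\{0\}.
\]
So $\Delta$ is not a multiplier.
\end{proof}

For CEL cones, the search for a multiplier reduces to a vector form of the sharp augmented Lagrangian.

\begin{proposition}\label{prop:normal}
Let $Z$ be complete, and assume that $C$ is CEL or that \textup{(K)} holds. There is a Lagrange multiplier at $y_0$ if and only if there is one of the form
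\[
z\mapsto\{Tz+te:t\ge\|z\|\},
\]
where $e\in Y$ and $T:Z\to Y$ is a bounded linear operator of finite rank.
\end{proposition}

\begin{proof}
Maps of this form belong to $P(Z,Y)$. Let $\Delta$ be a multiplier. Then $y_0$ is a nondominated point of $(P(0))$. If $C$ is not CEL, Theorem~\ref{thm:tri}(ii) gives the claim with $T=0$.

Let $C$ be CEL, and put $D=\Delta(0)+C$ and $M=D-D$. The subspace $M$ contains $C-C$, so it is closed and has finite codimension. Choose $u_1,\dots,u_k\in D$ forming a basis of $M$ modulo $C-C$. The set $C+\sum_i\R_+u_i\subset D$ has interior points relative to $M$.

Let $\pi$ be a bounded projection with kernel $M$. If $w,w'\in\Delta(z)$ and $v\in\Delta(-z)$, then $w-w'=(w+v)-(w'+v)\in M$. So $\pi\Delta(z)$ is a single point $Tz$. The map $T$ is additive and positively homogeneous, hence linear, and it has finite rank.

Since $\|\Delta\|<\infty$, we can select $w_z\in\Delta(z)$ with $\|w_z\|\le(\|\Delta\|+1)\|z\|$. Thus $T$ is bounded, and $Tz-w_z\in\kappa\|z\|B_M$ for some constant $\kappa$. Choose $e$ with $e+\kappa B_M\subset D$. For $t\ge\|z\|$,
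\[
Tz+te\in w_z+D\subset\Delta(z)+C.
\]
Adding $C$ to a set does not change which points are nondominated by it. So the new process is a multiplier.
\end{proof}

We do not characterize the existence of multipliers outside $\Gamma_{y_0}$ when $C$ is not CEL and (K) fails. We return instead to $\Gamma_{y_0}$, with a result that holds for all three types of cone. Its hypotheses cover the minimization of a continuous function on a compact set subject to finitely many continuous inequalities $g_i(x)\le z_i$.

\begin{theorem}\label{thm:ae}
Let $Z=\R^n$, and suppose that $G(x)+\R^n_+=G(x)$ for all $x$. Assume that $F(\Omega)$ is nonempty and relatively compact, and that $V$ has closed values. Then the following holds for Lebesgue almost every $z_0$. The minimal points $y_0$ of $(P(z_0))$ for which the program with constraint map $G-z_0$ has $\Gamma_{y_0}\ne\varnothing$ are dense in the set of all minimal points of $(P(z_0))$.
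\end{theorem}

\begin{proof}
Fix $e\in C$ with $d(-e,C)=1$, and put $\varphi_k=\varphi_{e,1/k}$ for $k\ge2$. For $c\in C$ and $t\ge0$, the number $\|y+c+te\|$ is at least $d(-y,C)$ and at least $t-\|y\|$. A convex combination of these bounds gives
\begin{equation}\label{eq:low}
\varphi_k(y)\ge(1-1/k)\,d(-y,C)-\|y\|/k.
\end{equation}

Let $R$ be the diameter of $F(\Omega)$, and let $D$ be a countable dense subset of $F(\Omega)$. For $q\in D$, define
\[
v_{k,q}(z)=\min\{\varphi_k(y-q):y\in V(z)\}
\]
if $V(z)\ne\varnothing$, and $v_{k,q}(z)=R$ otherwise. Then $|v_{k,q}|\le R$. Since $V(z)$ increases with $z$, the function $v_{k,q}$ is nonincreasing in each coordinate. By a theorem of Chabrillac and Crouzeix \cite{CC}, every real function on $\R^n$ with this monotonicity is Fréchet differentiable almost everywhere.

Fix a point $z_0$ at which all the countably many functions $v_{k,q}$ are differentiable. As they are bounded, there are constants $L_{k,q}$ with
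\[
v_{k,q}(z)\ge v_{k,q}(z_0)-L_{k,q}\|z-z_0\|\qquad\text{for all }z\in\R^n.
\]
Let $\bar y$ be a minimal point of $V(z_0)$, and choose $q_k\in D$ with $q_k\to\bar y$. The minimizers of $\varphi_k(\cdot-q_k)$ on $V(z_0)$ form a nonempty compact set. Since $C$ is closed, Zorn's lemma gives a minimal point $y_k$ of this set. By monotonicity of $\varphi_k$, it is also minimal in $V(z_0)$. For $y\in V(z)$,
\[
\varphi_k(y-y_k)\ge\varphi_k(y-q_k)-\varphi_k(y_k-q_k)\ge-L_{k,q_k}\|z-z_0\|.
\]
Theorem~\ref{thm:main} now gives $\Gamma_{y_k}\ne\varnothing$ for the shifted program.

Finally, \eqref{eq:low} and the inequalities $\varphi_k(y_k-q_k)\le\varphi_k(\bar y-q_k)\le\|\bar y-q_k\|$ yield
\[
(1-1/k)\,d(q_k-y_k,C)\le\|\bar y-q_k\|+R/k\longrightarrow0.
\]
So every cluster point of $(y_k)$ lies in $V(z_0)\cap(\bar y-C)=\{\bar y\}$. By compactness, $y_k\to\bar y$.
\end{proof}

\begin{example}
Let $Y=\ell^2$ and $C=\ell^2_+$. Let $V$ be constant on $\R^n$, with compact value
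\[
S=\Bigl\{y:\ |y_j|\le2^{-j}\text{ for all }j,\ \sum_jy_j=0\Bigr\}.
\]
The point $0$ is minimal. The cone generated by $S$ contains every finitely supported sequence with sum zero, so it is dense. By Theorem~\ref{thm:lip}(ii), $\Gamma_0=\varnothing$ for every right-hand side. Thus Theorem~\ref{thm:ae} cannot be extended to all minimal points, and condition (a) cannot be added to the conclusion of Theorem~\ref{thm:tri}(ii).
\end{example}

\section{An Application to Vector Equilibrium Problems}\label{sec:eq}

We close with an exact distance penalty for the equilibrium problems of \cite[Section~5]{GM}. Let $X$ and $Y$ be normed spaces, let $C$ be closed and pointed, and let $\Sigma\subset X$ be closed. Let $\bar F:X\times X\rightrightarrows Y$ satisfy $\bar F(x,x)=\{0\}$ for $x\in\Sigma$. A point $x_0\in\Sigma$ is an \emph{equilibrium} if $0$ is a minimal point of $\bar F(x_0,\Sigma)$.

\begin{corollary}
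Let $x_0$ be an equilibrium, and assume that
\[
\bar F(x_0,x)\subset\bar F(x_0,u)+L\|x-u\|B_Y\qquad\text{for all }x\in X,\ u\in\Sigma.
\]
Suppose that $Q=\cl(\cone\bar F(x_0,\Sigma)+C)\neq Y$. Then, for every $e\in S_Y\setminus(-Q)$ and every $\mu>L/d(-e,Q)$, the origin is a minimal point of
\[
\bigcup_{x\in X}\bigl(\bar F(x_0,x)+\mu\,d(x,\Sigma)\,e\bigr).
\]
\end{corollary}

\begin{proof}
Take $\Omega=Z=X$, $F=\bar F(x_0,\cdot)$, $G(x)=x-\Sigma$ and $y_0=0$. Then $V(z)=\bar F(x_0,\Sigma+z)$ satisfies (H1) and (N). Choose $\mu'$ with $L/d(-e,Q)<\mu'<\mu$, and let $\Delta$ be given by Theorem~\ref{thm:lip}(i) for $e$ and $\mu'$. Since $\Sigma$ is closed, for each $x$ there is $u\in\Sigma$ with $\mu'\|x-u\|\le\mu\,d(x,\Sigma)$. By \eqref{eq:ray}, $\mu\,d(x,\Sigma)e\in\Delta(G(x))$. Lemma~\ref{lem:mult} shows that $0$ is nondominated by the displayed union, and $0$ is attained at $x=x_0$.
\end{proof}

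\end{document}
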